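# The Left-Right Orientation Rule under Feedback, Inhibition and Gaussian Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when second moments taken over half-planes give the direction of influence between two linearly related variables. The Left-Right theorem of Sanchez-Romero et al. (2018), on which the FASK algorithm rests, covers one excitatory edge with no feedback, confounding or measurement noise. We assume two independent, continuous noise terms of finite variance, one smoothly positively skewed and the other at least weakly so. We show that the Left-Right statistic, with its normalization removed, has the correct sign for an edge of either sign and for every control 2-cycle with loop gain below one in absolute value. After whitening, it finds the stronger arm of every 2-cycle with such a gain. The original inequality follows from fewer assumptions, and we show that it does not extend to inhibitory edges. For a single edge, we give a necessary and sufficient condition for the unnormalized statistic to withstand Gaussian confounding and measurement noise, whatever the admissible noise terms. Finally, in stable excitatory networks whose non-Gaussian noise terms are convex functions of Gaussian vectors, the whitened rule misses at most one edge of any unconfounded cycle of degree three or more.

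## 1 Introduction and Background

Brain regions excite and inhibit one another, often reciprocally, and fMRI records their activity slowly and with error. A rule for orienting connections from such records should therefore tolerate negative coefficients, feedback and noise. Pairwise rules are attractive because they need one short calculation per adjacency, but their guarantees cover much less than the settings in which they are used.

That non-Gaussianity identifies linear causal structure is well established. Shimizu et al. (2006) proved it for acyclic models by independent component analysis, and Lacerda et al. (2008) recovered the equivalence class of a cyclic model. Drton et al. (2025) learn graphs with disjoint cycles from second and third moments. For acyclic models, Schneider et al. (2026) decompose the third moment tensor, and Mesters et al. (2026) weaken the independence of the noise terms. We claim no new identifiability result. Our question is when the sign of one pairwise statistic can be trusted.

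Dodge & Rousson (2001) and Hyvärinen & Smith (2013) answered that question for third moment statistics and a single edge with a skewed cause. Hyvärinen & Smith also proposed more robust statistics of the form \(\rho\,E[g(X)Y-Xg(Y)]\), where \(\rho\) is the correlation. Sanchez-Romero et al. (2018) introduced the Left-Right statistic

\[
L=\frac{E(XY\mid X>0)}{\sqrt{E(X^2\mid X>0)E(Y^2\mid X>0)}}-\frac{E(XY\mid Y>0)}{\sqrt{E(X^2\mid Y>0)E(Y^2\mid Y>0)}}
\]

and noted its resemblance to the choice \(g(x)=\max(0,x)\). Their Theorem 1 is the closest earlier result. It states that \(L>0\) if \(Y=aX+e_Y\) with \(a>0\), \(X\) and \(e_Y\) are centered and independent, and \(X,Y,e_X,e_Y\) are all smoothly positively skewed. Independence excludes, in general, every edge that lies on a cycle. Negative coefficients are handled there by a tuned threshold, confounding by an approximation, and control 2-cycles by approximate tests and a heuristic cutoff. Ramsey & Andrews (2018) use the same rules. We know of no later theorem for these cases.

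In this paper we work with \(g(x)=\max(0,x)\) itself. The statistic is thus not new. What is new is an exact formula for it, as an integral of each noise term's asymmetry against an explicit kernel. The signs of the kernels give Left-Right theorems for feedback (Theorem 1), Gaussian confounding and measurement noise (Theorem 3), and higher degree excitatory cycles (Theorem 4). They also show where the rules fail (Theorems 2 and 3). Section 2 lists the assumptions, and Supplementary Material A contains the proofs.

## 2 Methods: Models

### 2.1 Two-Variable Feedback Models

Write \(E(Z;A)=E(Z\mathbf 1_A)\), and let \(\sigma_Z\) be the standard deviation of \(Z\). For a centered \(Z\) put

\[
m_Z(t)=E(Z;|Z|>t)=-E(Z;|Z|\le t),\qquad t>0 .
\]

**Definition 1.** A centered variable \(Z\) is *smoothly positively skewed* if \(m_Z(t)>0\) for all \(t>0\). It is *weakly skewed* if \(m_Z(t)\ge0\) for all \(t>0\).

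The first notion is that of Sanchez-Romero et al., in the form used in the proof of their Lemma 1. The second includes every symmetric variable. Our assumptions are:

1. \(X=bY+U\) and \(Y=aX+V\), with \(|ab|<1\).
2. \(U\) and \(V\) are independent and centered, with finite variances and no atoms.
3. \(U\) and \(V\) are weakly skewed, and at least one is smoothly positively skewed.

A 2-cycle is *amplifying* if \(ab>0\) and a *control* cycle if \(ab<0\). The standardized coefficients are \(a^*=a\sigma_X/\sigma_Y\) and \(b^*=b\sigma_Y/\sigma_X\). If the noise is skewed to the left, the results apply to \((-X,-Y)\).

### 2.2 Confounding and Measurement Noise

For a single edge with \(a\neq0\) we also consider

\[
X=U+N_1,\qquad Y=aU+V+N_2 . \tag{1}
\]

Here \((N_1,N_2)\) is a centered Gaussian vector, independent of \((U,V)\), with standard deviations \(\tau_1,\tau_2>0\). It collects Gaussian measurement errors and the total effects of Gaussian common causes. Two numbers will matter:

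\[
\kappa=|a|\tau_1/\tau_2,\qquad r=\operatorname{sgn}(a)\operatorname{corr}(N_1,N_2).
\]

### 2.3 Networks with Higher Degree Cycles

An *excitatory network* is a system \(\mathbf X=B\mathbf X+\mathbf e\), where \(B\) has nonnegative entries, zero diagonal and spectral radius below one. The graph contains \(j\to i\) when \(B_{ij}>0\). We assume:

4. The \(e_i\) are independent, centered and non-Gaussian, with finite variances and no atoms. Each is distributed as a convex function of a standard Gaussian vector.

Examples, after centering, are the exponential, chi-square, lognormal and right-skewed skew-normal laws, and Pareto laws with tail index above two. Third moments need not exist.

Let \(C\) be a single edge or a directed cycle. We call \(C\) *unconfounded* if, after its edges are deleted, no node has directed paths to two different nodes of \(C\). Paths of length zero count. Unconfounded cycles may share a node, as in Network 9 of Sanchez-Romero et al.

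## 3 Methods: Orientation Procedures

For centered \(X\) and \(Y\), the *unnormalized Left-Right statistic* is

\[
\Delta(X,Y)=E(XY;X>0)-E(XY;Y>0)=\tfrac12E\big(|X|\,Y-X\,|Y|\big).
\]

It is antisymmetric in its arguments, and its sign does not depend on the units of either variable.

For the *whitened statistic*, let \(x=X/\sigma_X\), \(y=Y/\sigma_Y\) and \(\rho=E(xy)\), and put

\[
\widetilde\Delta(X,Y)=\Delta(x-\lambda y,\;y-\lambda x),\qquad \lambda=\frac{\rho}{1+\sqrt{1-\rho^2}} .
\]

Up to scale, this is the symmetric whitening familiar from independent component analysis. The two rules orient \(X\to Y\) when \(\rho\Delta>0\), respectively \(\rho\widetilde\Delta>0\). Neither has a tuning parameter.

To decide whether the arm \(X\to Y\) is present at all, let \(R\) be the least squares residual of \(X\) on \(Y\), and put

\[
T_{X\to Y}=\max\{E(YR;R>0),\;E(YR;Y>0)\}.
\]

By the Cauchy–Schwarz inequality,

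\[
|\Delta(X,Y)-\Delta(X',Y')|\le\|X-X'\|_2\|Y\|_2+\|X'\|_2\|Y-Y'\|_2 . \tag{2}
\]

Applied to the empirical distribution, (2) controls the effect of estimated centering and whitening. The sample versions of \(\Delta\) and \(\widetilde\Delta\) are therefore strongly consistent for i.i.d. data with finite variances.

## 4 Results

### 4.1 Two-Variable Results

**Theorem 1.** *Assume 1–3.*

*(i) If \(ab\le0\), then \(\operatorname{sgn}\Delta(X,Y)=\operatorname{sgn}(a-b)\).*

*(ii) Whatever the signs of \(a\) and \(b\),*
\[
\operatorname{sgn}\widetilde\Delta(X,Y)=\operatorname{sgn}(a^*-b^*),\qquad \operatorname{sgn}\rho=\operatorname{sgn}(a^*+b^*).
\]
*Hence \(\rho\widetilde\Delta>0\) if and only if \(|a^*|>|b^*|\).*

*(iii) \(T_{X\to Y}>0\) if \(a\ne0\), and \(T_{X\to Y}=0\) if \(a=0\). So there is a 2-cycle if and only if \(T_{X\to Y}\) and \(T_{Y\to X}\) are both positive.*

*(iv) If \(b=0\) and \(a>0\), then \(L>0\).*

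By (i), the rule \(\rho\Delta>0\) orients a single edge of either sign. In a control 2-cycle, \(\Delta\) points along the excitatory arm, and it is nonzero even when the two arms cancel in the correlation.

Part (iv) is the conclusion of the earlier theorem. It needs no assumption on \(Y\), and either the cause or the noise may be symmetric. The earlier proof asserts the second of its two ratio inequalities by analogy with the first; our proof derives it.

Part (i) also applies to concatenated scans, because \(\Delta\) is the expectation of a fixed function. Suppose each separately centered scan satisfies 1–3 with \(a\ge0\ge b\) and \(a\neq b\). Then the pooled \(\Delta\) is positive, however the coefficients and noise laws vary between scans.

The restrictions in (i) and (iv) are needed.

**Theorem 2.**

*(i) For each \(a,b\) with \(0<ab<1\), both signs of \(\Delta\) occur under 1–3.*

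*(ii) Let \(U\) be centered and atomless, with finite variance, and not weakly skewed. Then \(\Delta<0\) in some model satisfying 1–2 with \(a>0>b\) and \(V\) smoothly positively skewed.*

*(iii) For \(a=-1\), \(b=0\) and \(\sigma_U=\sigma_V\), both signs of \(L\) occur with \(U\) and \(V\) smoothly positively skewed. So no sign correction based on \(\rho\) extends the rule \(L>0\) to all inhibitory edges.*

### 4.2 Sensitivity to Confounding and Measurement Noise

**Theorem 3.** *Fix \(a\ne0\) and the law of \((N_1,N_2)\) in model (1). Then \(\operatorname{sgn}\Delta(X,Y)=\operatorname{sgn}a\) for all \(U,V\) satisfying 2–3 if and only if*

\[
\kappa\le1\ \text{ and }\ 0\le r\le\frac{3\kappa}{1+\kappa+\kappa^2}\qquad\text{when }a>0,
\]

\[
0\le r\le\min\{3\kappa,\,1/\kappa\}\qquad\text{when }a<0 .
\]

In these regions \(\rho\) has the sign of \(a\), so the rule \(\rho\Delta>0\) returns \(X\to Y\).

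Independent measurement errors have \(r=0\). They never reverse an inhibitory edge, and an excitatory edge is safe exactly when \(a\tau_1\le\tau_2\). In particular, errors of equal variance, however large, leave the population rule correct when \(|a|\le1\). This agrees with the insensitivity that Sanchez-Romero et al. observed for \(L\) in simulations.

Confounding is less benign. Let \(X=U+Z\) and \(Y=aX+dZ+V\), with \(Z\) Gaussian, \(a,d>0\) and no measurement error. Then \(r=1\) and \(\kappa<1\), so some admissible noise terms reverse the rule, however small \(d\) is.

### 4.3 Higher Degree Cycle Results

**Theorem 4.** *Consider an excitatory network satisfying 4.*

*(i) On an unconfounded edge \(X\to Y\), the statistics \(\Delta\), \(\widetilde\Delta\) and \(L\) are all positive.*

*(ii) On an unconfounded cycle \(X_1\to\dots\to X_k\to X_1\) with \(k\ge3\), we have \(\widetilde\Delta(X_{i-1},X_i)>0\) for all but at most one \(i\), with indices taken modulo \(k\).*

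Given the adjacencies of such a cycle, a majority vote of its edges therefore orients all of it correctly.

## 5 Discussion

Half-plane second moments support orientation well beyond a single excitatory edge. Removing the normalization from \(L\) takes care of inhibitory edges and control cycles, and whitening takes care of amplifying cycles. Theorem 2(ii) shows that the skewness condition of Sanchez-Romero et al., in its weak form, is also necessary for a guarantee over all control cycles.

Several limits remain. The noise terms may not be skewed in opposite directions. Theorem 3 covers neither skewed confounders nor confounding combined with feedback. Theorem 4 needs nonnegative coefficients and does not address the adjacency search. All four theorems concern population values in static linear models, and we have not tested the rules on BOLD data.

## Supplementary Material A

Throughout, \(\Phi\) and \(\varphi\) are the standard normal distribution function and density. Integrals in \(t\) run over \((0,\infty)\) unless limits are shown.

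### A1 The Left-Right Rule with Feedback

**Lemma 1.** *Let \(U,V\) be independent and centered, with finite variances. Let \(H\) be continuous, with \(H(-u,-v)=-H(u,v)\) and \(|H(u,v)|\le C(1+u^2+v^2)\). For \(t>0\) and \(s\ge0\) put*

\[
g_1(t,s)=\frac{H(t,s)+H(t,-s)}{2t},\qquad g_2(t,s)=\frac{H(s,t)+H(-s,t)}{2t}.
\]

*If each \(g_i(\cdot,s)\) is Lipschitz with constant at most \(C(1+s^2)\), then*

\[
EH(U,V)=\int m_U(t)\,E\,\partial_tg_1(t,|V|)\,dt+\int m_V(t)\,E\,\partial_tg_2(t,|U|)\,dt .
\]

**Proof.** The part of \(H\) that is even in \(v\) is odd in \(u\), and the part that is odd in \(v\) is even in \(u\). So

\[
H(u,v)=u\,g_1(|u|,|v|)+v\,g_2(|v|,|u|).
\]

Write

\[
g_1(|U|,|V|)=g_1(0+,|V|)+\int\mathbf 1\{|U|>t\}\,\partial_tg_1(t,|V|)\,dt,
\]

multiply by \(U\), and take expectations. The first term contributes zero, since \(U\) is centered and independent of \(V\), and \(g_1(0+,s)=O(1+s^2)\). Fubini's theorem applies to the second because \(E[U^2(1+V^2)]<\infty\). The term in \(g_2\) is treated in the same way. ∎

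**Lemma 2.** *For \(U,V\) as in Lemma 1 and real \(p,q,p',q'\),*

\[
\begin{aligned}
E\big[\,|pU+qV|\,(p'U+q'V)\big]
={}&\operatorname{sgn}(p)\int m_U(t)\,E\big(pp'-qq'V^2/t^2;\ |qV|<|p|t\big)\,dt\\
&+\operatorname{sgn}(q)\int m_V(t)\,E\big(qq'-pp'U^2/t^2;\ |pU|<|q|t\big)\,dt .
\end{aligned}
\]

**Proof.** For \(H(u,v)=|pu+qv|(p'u+q'v)\), direct calculation gives

\[
g_1(t,s)=\begin{cases}\operatorname{sgn}(p)\,(pp't+qq's^2/t), & |q|s<|p|t,\\ \operatorname{sgn}(q)\,(pq'+qp')\,s, & \text{otherwise.}\end{cases}
\]

This is continuous in \(t\). Its derivative, \(\operatorname{sgn}(p)(pp'-qq's^2/t^2)\mathbf 1\{|q|s<|p|t\}\), is bounded. The formula for \(g_2\) is symmetric, and Lemma 1 applies. ∎

**Lemma 3.** *Assume 1, with \(U,V\) as in Lemma 1, and put*

\[
k_{a,b}(z)=(a-bz^2)\big[\mathbf 1\{|b|z<1\}-\operatorname{sgn}(a)\mathbf 1\{z<|a|\}\big],\qquad z\ge0 .
\]

*Then*

\[
2(1-ab)^2\Delta(X,Y)=\int m_U(t)\,Ek_{a,b}(|V|/t)\,dt-\int m_V(t)\,Ek_{b,a}(|U|/t)\,dt. \tag{3}
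\]

**Proof.** Solving the system gives \((1-ab)X=U+bV\) and \((1-ab)Y=aU+V\). Apply Lemma 2 with \((p,q,p',q')=(1,b,a,1)\) and with \((a,1,1,b)\), and subtract. ∎

**Proof of Theorem 1(i).** If \(a=b=0\), both kernels vanish. Otherwise, by antisymmetry, we may suppose \(a\ge0\ge b\). Since \(a|b|<1\), with the convention \(1/0=\infty\),

\[
k_{a,b}(z)=(a+|b|z^2)\,\mathbf 1\{a\le z<1/|b|\}, \tag{4}
\]

\[
-k_{b,a}(z)=(|b|+az^2)\big[\mathbf 1\{az<1\}+\mathbf 1\{z<|b|\}\big].
\]

Each function is nonnegative, and positive on an open interval. Both terms of (3) therefore contribute nonnegatively. Since \(U\) and \(V\) are almost surely nonzero, the term belonging to a smoothly positively skewed variable is strictly positive. ∎

**Proof of Theorem 1(ii).** Let \(U_0=U/\sigma_U\) and \(V_0=V/\sigma_V\). Define \(\alpha,\beta\in(-\pi/2,\pi/2)\) by \(\tan\alpha=b\sigma_V/\sigma_U\) and \(\tan\beta=a\sigma_U/\sigma_V\). Then

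\[
x=U_0\cos\alpha+V_0\sin\alpha,\qquad y=U_0\sin\beta+V_0\cos\beta,\qquad \rho=\sin(\alpha+\beta).
\]

Because \(\cos(\alpha\pm\beta)=(1\mp ab)\cos\alpha\cos\beta>0\), the angles \(\gamma=(\alpha+\beta)/2\) and \(\delta=(\beta-\alpha)/2\) lie in \((-\pi/4,\pi/4)\). In particular \(\lambda=\tan\gamma\). Put

\[
\tilde x=U_0\cos\delta-V_0\sin\delta,\qquad \tilde y=U_0\sin\delta+V_0\cos\delta .
\]

The addition formulas give \(x=\tilde x\cos\gamma+\tilde y\sin\gamma\) and \(y=\tilde x\sin\gamma+\tilde y\cos\gamma\). Hence

\[
(x-\lambda y,\ y-\lambda x)=\frac{\cos2\gamma}{\cos\gamma}\,(\tilde x,\tilde y).
\]

Up to a positive factor, \((\tilde x,\tilde y)\) solves assumption 1 with noise \((U_0,V_0)\) and with \((a,b)\) replaced by \((\tan\delta,-\tan\delta)\). The product of these coefficients lies in \((-1,0]\). So part (i) gives \(\operatorname{sgn}\widetilde\Delta=\operatorname{sgn}\delta\).

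Next, \(y-a^*x\) is a multiple of \(V_0\), and \(x-b^*y\) is a multiple of \(U_0\). Thus \(a^*=\sin\beta/\cos\alpha\) and \(b^*=\sin\alpha/\cos\beta\), which gives

\[
a^*-b^*=\frac{\cos2\gamma\,\sin2\delta}{\cos\alpha\cos\beta},\qquad a^*+b^*=\frac{\sin2\gamma\,\cos2\delta}{\cos\alpha\cos\beta}.
\]

These have the signs of \(\delta\) and of \(\rho=\sin2\gamma\), respectively. ∎

**Proof of Theorem 1(iii).** Suppose \(pq<0\) and \(p',q'>0\). With the signs included, the two integrands inside the expectations of Lemma 2 are

\[
|p|p'+|q|q'V^2/t^2\qquad\text{and}\qquad |q|q'+|p|p'U^2/t^2 .
\]

They are positive, and their events have positive probability for large \(t\). By assumption 3,

\[
E\big[\,|pU+qV|\,(p'U+q'V)\big]>0. \tag{5}
\]

In the notation of part (ii), \(R=\sigma_X\cos(\alpha+\beta)\,(U_0\cos\beta-V_0\sin\beta)\). Since \(E(YR)=0\),

\[
2E(YR;R>0)=E(|R|\,Y),\qquad 2E(YR;Y>0)=E(|Y|\,R).
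\]

If \(a>0\), then \(\beta>0\), and (5) makes the first quantity positive. If \(a<0\), it makes the second positive. If \(a=0\), then \(R\) and \(Y\) are independent and centered, and both vanish. ∎

**Proof of Theorem 1(iv).** Rescaling \(X\) does not change \(L\), so take \(X=U\) and \(Y=U+V\). Put

\[
P=E(U^2;U>0),\qquad Q=\sigma_V^2\Pr(U>0),
\]

\[
P'=E(UY;Y>0),\qquad Q'=E(VY;Y>0),\qquad M=E(UV;Y>0).
\]

The conditioning probabilities cancel in \(L\), and independence gives

\[
L=\sqrt{\frac{P}{P+Q}}-\frac{P'}{\sqrt{(P'-M)(P'+Q')}} .
\]

We need three inequalities. First, \(P-P'=\Delta>0\) by part (i).

Second, \(U+V\) has the sign of whichever summand is larger in absolute value, and ties have probability zero. So

\[
2M=E[UV\operatorname{sgn}(U+V)]=-E\big[|U|\,m_V(|U|)\big]-E\big[|V|\,m_U(|V|)\big]\le0 .
\]

This is the inequality in Lemma 1 of Sanchez-Romero et al.

Third, for \(\eta>0\), Fubini's theorem gives

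\[
E\big[U/\max(|U|,\eta)\big]=-\int_\eta^\infty m_U(t)\,t^{-2}\,dt .
\]

Letting \(\eta\downarrow0\) yields \(\int m_U(t)t^{-2}dt=-E\operatorname{sgn}U\). Lemma 2 with \((p,q,p',q')=(1,1,0,1)\) then gives

\[
E(|Y|\,V)=-\int m_U(t)\,t^{-2}E(V^2;|V|<t)\,dt+\int m_V(t)\Pr(|U|<t)\,dt\ \ge\ \sigma_V^2\,E\operatorname{sgn}U .
\]

Hence \(2Q'=\sigma_V^2+E(|Y|\,V)\ge\sigma_V^2(1+E\operatorname{sgn}U)=2Q>0\).

If \(P'\le0\), then \(L>0\) at once. Otherwise the three inequalities give

\[
\frac{P'^2}{(P'-M)(P'+Q')}\le\frac{P'}{P'+Q'}<\frac{P}{P+Q},
\]

and again \(L>0\). ∎

### A2 Limits of the Rule

The counterexamples use two kinds of weakly skewed variable. A symmetric variable with values \(\pm s\), \(s>0\), has \(m=0\). For \(0<t_1<t_2\), let \(Z_{t_1,t_2}\) be the centered variable with values \(-t_1\) and \(t_2\). Its function \(m\) is a positive constant on \([t_1,t_2)\) and zero elsewhere.

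**Lemma 4.** *Each of these variables is an \(L^2\) limit of atomless, smoothly positively skewed variables with finite variance.*

**Proof.** Call the variable \(Z\), and let \(\Lambda_n\) be independent of it and uniform on \([1,1+1/n]\). Then \(\Lambda_nZ\) is centered and atomless, and

\[
m_{\Lambda_nZ}(t)=E[\Lambda_n\,m_Z(t/\Lambda_n)]\ge0 .
\]

An independent centered standard exponential variable \(W\) has

\[
m_W(t)=e^{-1}\big[(1+t)e^{-t}-\max(1-t,0)\,e^{t}\big]>0 .
\]

Using an independent coin, let \(Z_n=W\) with probability \(1/n\), and \(Z_n=\Lambda_nZ\) otherwise. Since \(m\) is linear in the law, \(m_{Z_n}>0\). Finally \(E(Z_n-Z)^2=O(1/n)\). ∎

By (2), a strict sign of \(\Delta\) obtained with these discrete variables persists under the approximation.

**Proof of Theorem 2.** (i) Let \(z_0=\sqrt{a/b}\). Since \(0<ab<1\), we have \(|a|<z_0<1/|b|\). Near \(z_0\), therefore, \(k_{a,b}(z)=a-bz^2\), which changes sign. Take \(V=\pm1\) and \(U=Z_{t_1,t_2}\), with \([t_1,t_2]\) just to one side of \(1/z_0\). By (3), the two sides give opposite signs of \(\Delta\). Now apply Lemma 4.

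(ii) The function \(m_U\) is continuous, so it is negative on some interval \([t_1,t_2]\) with \(0<t_1<t_2\). Take \(a=1/t_2\), \(b=-t_1\) and \(V=\pm1\). By (3) and (4),

\[
2(1-ab)^2\Delta=\int_{t_1}^{t_2}m_U(t)\,(a+|b|/t^2)\,dt<0 .
\]

Apply Lemma 4 to \(V\).

(iii) Here \(X=U\) and \(Y=V-U\). First take \(U=Z_{1,4}\) and \(V=\pm2\), both of variance 4. On \(Y>0\) the only value of \((X,Y)\) is \((-1,3)\), and

\[
L=-2/\sqrt5+1>0 .
\]

Now exchange the two laws. On \(Y>0\) the values of \((X,Y)\) are \((2,2)\), \((-2,6)\) and \((-2,1)\), with probabilities in the ratio \(1:1:4\). So

\[
L=-1/\sqrt2+\sqrt{8/33}<0 .
\]

In neither model does \(X\) or \(Y\) have an atom at zero, so \(L\) is continuous along the approximations of Lemma 4. Rescaling by factors that tend to one keeps the variances equal, and then \(\rho=-1/\sqrt2\) in both models. ∎

### A3 The Left-Right Rule with Confounding and Measurement Noise

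**Proof of Theorem 3.** Let \(\varepsilon=\operatorname{sgn}a\) and \(c=r\kappa\). Multiply \(X\) by \(|a|/\tau_2\) and \(Y\) by \(1/\tau_2\), and rename the noise terms. The model becomes

\[
X=U+N_1,\qquad Y=\varepsilon U+V+N_2,
\]

with \(\sigma_{N_1}=\kappa\), \(\sigma_{N_2}=1\) and \(\operatorname{cov}(N_1,N_2)=\varepsilon c\).

*Step 1: the kernels.* Let \(G\) be standard normal and \(h_\tau(x)=E|x+\tau G|\). Then \(h_\tau\) is even and \(h_\tau'(x)=2\Phi(x/\tau)-1\). Put

\[
H_\tau(u,v)=u\,h_\tau(u+v)+c\,h_\tau'(u+v).
\]

Gaussian integration by parts gives

\[
E(|x+N_1|\,N_2)=\varepsilon c\,h_\kappa'(x),\qquad E(|x+N_2|\,N_1)=\varepsilon c\,h_1'(x).
\]

Consequently \(E(|X|\,Y)=\varepsilon EH_\kappa(U,0)\) and \(E(X\,|Y|)=EH_1(U,\varepsilon V)\).

Define

\[
S_\tau(t,s)=\Phi\Big(\frac{t+s}{\tau}\Big)+\Phi\Big(\frac{t-s}{\tau}\Big)-1,
\]

\[
w(x,s)=s\,[\Phi(x+s)-\Phi(x-s)]+c\,[\varphi(x+s)+\varphi(x-s)].
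\]

In the notation of Lemma 1, \(H_\tau\) has \(g_1=\tfrac12[h_\tau(t+s)+h_\tau(t-s)]+cS_\tau/t\), and \(H_1\) has \(g_2=t^{-1}\int_0^tw(x,s)\,dx\). Set

\[
K_\tau(t,s)=\partial_tg_1=S_\tau+c\,\partial_t(S_\tau/t),\qquad J(t,s)=-\partial_tg_2 .
\]

Both \(S_\tau/t\) and \(g_2\) are averages over \([0,t]\) of functions whose derivatives are \(O(1+s)\), uniformly in the variable of integration. So Lemma 1 applies, and

\[
2\varepsilon\Delta=\int m_U(t)\,E\big[K_\kappa(t,0)-\varepsilon K_1(t,|V|)\big]\,dt+\int m_V(t)\,EJ(t,|U|)\,dt. \tag{6}
\]

Consider the conditions

- (A) \(J(t,s)\ge0\) for all \(t,s>0\);
- (B) \(K_\kappa(t,0)-\varepsilon K_1(t,s)\ge0\) for all \(t,s>0\).

Both are necessary for the guarantee. If (A) fails at \((t,s)\), take \(U=\pm s\) and \(V=Z_{t,t+\eta}\) with \(\eta\) small. By continuity of \(J\), (6) is then negative, and Lemma 4 supplies admissible noise terms with the same sign. If (B) fails, exchange the roles of \(U\) and \(V\).

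We show below that (A) and (B), when both hold, hold strictly. By (6) and assumptions 2–3, they are then also sufficient.

*Step 2: condition (A).* Differentiation gives

\[
\partial_xw(x,s)=-2\varphi(x)e^{-s^2/2}\big[(1-c)\,s\sinh(xs)+c\,x\cosh(xs)\big].
\]

If \(0\le c\le1\), this is negative for \(x,s>0\). The running average of \(w\) then has negative derivative, so \(J>0\).

If \(c<0\) or \(c>1\), choose \(s>0\) with \((1-c)s^2+c<0\). The bracket is then negative for small \(x>0\), so \(J(t,s)<0\) for small \(t\). Thus (A) is equivalent to \(0\le c\le1\), which we assume from now on.

*Step 3: the worst value of \(s\) in (B).* From \(\partial_sS_1=-2\varphi(t)e^{-s^2/2}\sinh(ts)\) we obtain, for \(t,s>0\),

\[
\partial_sK_1(t,s)=-2\varphi(t)e^{-s^2/2}\Big[(1-c)\sinh(ts)+c\,\frac{ts\cosh(ts)-\sinh(ts)}{t^2}\Big]<0 .
\]

So \(K_1(t,s)\) decreases strictly from \(K_1(t,0)\) to its limit \(0\) as \(s\) runs from \(0\) to \(\infty\).

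If \(\varepsilon=1\), condition (B) is therefore equivalent to \(K_\kappa(t,0)\ge K_1(t,0)\) for all \(t\). If \(\varepsilon=-1\), it is equivalent to \(K_\kappa(t,0)\ge0\) for all \(t\). In either case (B) then holds strictly.

*Step 4: the worst value of \(t\).* We have

\[
\partial_\tau K_\tau(t,0)=-2t\,\varphi(t/\tau)\,\frac{\tau^2-c}{\tau^4},\qquad \lim_{\tau\to\infty}K_\tau(t,0)=0 .
\]

Put \(\omega=1\) if \(\varepsilon=1\), and \(\omega=\infty\) if \(\varepsilon=-1\). Then (B) is equivalent to

\[
I(t)=\int_\kappa^{\omega}\varphi(t/\tau)\,\frac{\tau^2-c}{\tau^4}\,d\tau\ \ge0\qquad\text{for all }t>0 .
\]

If \(\omega=1<\kappa\), the integrand is positive and the limits are reversed, so (B) fails.

Suppose \(\kappa\le\omega\). By continuity, (B) implies \(I(0)\ge0\). The converse is trivial for \(c=0\). For \(c>0\), the function \(\varphi(t/\tau)\) increases in \(\tau\), so

\[
\big[\varphi(t/\tau)-\varphi(t/\sqrt c)\big](\tau^2-c)\ge0 .
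\]

This gives \(I(t)\ge I(0)\,\varphi(t/\sqrt c)/\varphi(0)\). Hence (B) is equivalent to \(I(0)\ge0\), that is, to

\[
\frac1\kappa-\frac1\omega\ \ge\ \frac c3\Big(\frac1{\kappa^3}-\frac1{\omega^3}\Big).
\]

It remains to substitute \(c=r\kappa\).

- For \(\omega=\infty\), the inequality reads \(r\le3\kappa\), and (A) reads \(0\le r\le1/\kappa\).
- For \(\omega=1\) and \(\kappa<1\), it reads \(r\le3\kappa/(1+\kappa+\kappa^2)\). For \(\kappa=1\), both the inequality and this bound on \(r\) hold automatically. In either case (A) reduces to \(r\ge0\).

These are the stated regions. ∎

### A4 The Left-Right Rule on Higher Degree Cycles

An edge on a long cycle behaves like one arm of a 2-cycle whose noise terms are sums. We therefore need a skewness condition that survives addition.

We use the inequality of Ehrhard (1983). For the standard Gaussian measure \(\mu\) on \(\mathbb R^d\), convex sets \(A,A'\) of positive measure, and \(0<\theta<1\), it states that

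\[
\Phi^{-1}\big(\mu(\theta A+(1-\theta)A')\big)\ge\theta\,\Phi^{-1}(\mu(A))+(1-\theta)\,\Phi^{-1}(\mu(A')).
\]

Applying it to the sublevel sets of a convex function is a known device; see Kwapień (1994). It shows that such a function of a Gaussian vector is at least as right-skewed as a normal variable in the order of van Zwet (1964).

**Lemma 5.** *Under assumption 4, every nonzero linear combination \(Z\) of the \(e_i\) with nonnegative weights is atomless and smoothly positively skewed.*

**Proof.** By independence, \(Z\) is atomless and is distributed as \(f(\mathbf G)\), with \(f\) convex and \(\mathbf G\) a standard Gaussian vector. It is not Gaussian, by the theorem of Cramér (1936) that independent summands of a Gaussian variable are Gaussian.

Let \(F\) be its distribution function, \(\ell=\inf\{x:F(x)>0\}\in[-\infty,0)\), and \(\psi=\Phi^{-1}\circ F\). A nonconstant convex function is unbounded above, so \(F<1\) everywhere. Thus \(\psi\) is finite on \((\ell,\infty)\) and rises there from \(-\infty\) to \(\infty\).

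Ehrhard's inequality, applied to the sets \(\{f\le x\}\), shows that \(\psi\) is concave. Hence \(\psi'>0\) almost everywhere, and \(Z\) has the positive density \(p=\varphi(\psi)\psi'\) on \((\ell,\infty)\). The variable \(\psi(Z)\) is standard normal, so \(\psi\) is not affine. Jensen's inequality is therefore strict:

\[
\psi(0)>E\psi(Z)=0 .
\]

Consider \(\chi(t)=\psi(t)+\psi(-t)\). It is even and concave, hence nonincreasing for \(t\ge0\), and \(\chi(0)>0\). It tends to \(-\infty\) as \(t\uparrow-\ell\). This is clear if \(\ell\) is finite. If \(\ell=-\infty\), it follows from concavity, because a constant \(\chi\) would make \(\psi\) both concave and convex.

So there is \(t_0>0\) with \(\chi>0\) on \([0,t_0)\) and \(\chi<0\) on \((t_0,\infty)\), where the value \(-\infty\) is allowed.

For \(0<x<t_0\) we have \(\psi(x)>|\psi(-x)|\), and \(\psi'(-x)\ge\psi'(x)>0\) almost everywhere. Hence \(p(-x)>p(x)\) almost everywhere on \((0,t_0)\), and

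\[
m_Z(t)=\int_0^tx\,[p(-x)-p(x)]\,dx>0\qquad(0<t\le t_0).
\]

For \(t>t_0\),

\[
D(t):=\Pr(Z>t)-\Pr(Z<-t)=\Phi(-\psi(t))-\Phi(\psi(-t))>0,
\]

and so \(m_Z(t)=tD(t)+\int_t^\infty D(x)\,dx>0\). ∎

**Proof of Theorem 4.** Let \(C\) be the edge or cycle. Write \(B=B_C+B_0\), where \(B_C\) contains the coefficients of the edges of \(C\). Since \(0\le B_0\le B\) entrywise, the matrix \(A=(I-B_0)^{-1}=\sum_{n\ge0}B_0^n\) exists and is nonnegative, and

\[
\mathbf X=AB_C\mathbf X+A\mathbf e .
\]

The entry \(A_{ij}\) is positive exactly when there is a directed path from \(j\) to \(i\) that uses no edge of \(C\). Because \(C\) is unconfounded, \(A_{ij}=0\) for distinct nodes \(i,j\) of \(C\). For the same reason, the variables \(V_i=(A\mathbf e)_i\), for \(i\) in \(C\), involve disjoint nonempty sets of noise terms. They are therefore independent, and Lemma 5 applies to their nonzero nonnegative combinations.

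(i) For an edge \(1\to2\) we obtain \(X_1=V_1\) and \(X_2=A_{22}B_{21}X_1+V_2\). Theorem 1 applies with \(a>0\) and \(b=0\).

(ii) For a cycle we obtain

\[
X_i=a_iX_{i-1}+V_i,\qquad a_i=A_{ii}B_{i,i-1}>0 .
\]

Both \(X_{i-1}\) and \(V_i\) are nonnegative combinations of the noise terms, so their covariance is nonnegative. Hence \(\sigma_{X_i}^2>a_i^2\sigma_{X_{i-1}}^2\). The standardized coefficients \(a_i^*=a_i\sigma_{X_{i-1}}/\sigma_{X_i}\) thus lie in \((0,1)\), and \(\prod_ja_j=\prod_ja_j^*<1\).

Fix \(i\), and substitute the other \(k-1\) equations into one another. This gives

\[
X_{i-1}=b_iX_i+U_i,\qquad b_i=\prod_{j\ne i}a_j,
\]

where \(U_i\) is a positive combination of the \(V_j\) with \(j\neq i\). The pair \((X_{i-1},X_i)\) therefore satisfies assumptions 1–3, with standardized coefficients \(a_i^*\) and \(b_i^*=\prod_{j\ne i}a_j^*\). By Theorem 1(ii),

\[
\widetilde\Delta(X_{i-1},X_i)>0\quad\Longleftrightarrow\quad a_i^*>\prod_{j\ne i}a_j^* .
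\]

Suppose this fails for two different indices \(i\) and \(l\). Since \(k\ge3\), each product has at least two factors, all in \((0,1)\). Then

\[
a_i^*\le\prod_{j\ne i}a_j^*<a_l^*\le\prod_{j\ne l}a_j^*<a_i^*,
\]

which is impossible. ∎
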